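\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Necessary and Sufficient Conditions for Size Controllability of
Heteroskedasticity Robust Test Statistics without Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{PP24} characterize the regression designs for which a
heteroskedasticity robust test of a single restriction has a finite
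size-controlling critical value under Gaussian errors. We extend the
characterization to any number of restrictions and to independent errors from
an essentially arbitrary class of laws, and we determine the order of the size
function in this generality. The design enters through an integer $\nu$, their
condition being $\nu\geq2$. If the errors are only known to be symmetric, or to
have median zero, the test of a single restriction can be given level $\alpha$
if and only if $\alpha\geq2^{1-\nu}$. For symmetric errors we also locate the
smallest valid critical value of this test, up to factors that depend neither
on the sample size nor on the design.
\end{abstract}

\section{Introduction}

The robust test statistics of \citet{E67} and \citet{W80} are attractive
because their asymptotic justification needs neither a model for the error
variances nor a model for the error distribution. In finite samples, however,
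the usual critical values can give rejection probabilities far above the
nominal level. \citet{PP21} therefore asked when \emph{some} finite critical
value controls the size over all patterns of heteroskedasticity, and they found
a sufficient condition. For a single restriction, \citet{PP24} showed that such
a critical value exists precisely when no observation with leverage one enters
the estimator of the contrast under test.

That theorem is proved for Gaussian errors. Its authors carry it over to
elliptical laws and to Gaussian scale mixtures, and they note that sufficiency
persists under domination conditions. The Cauchy bound of \citet{H25} for
jackknife $t$-ratios also assumes normality. Some assumption on the errors is
needed, as a zero mean alone permits no nontrivial test even in the location
model \citep{BS56}. But in the location model symmetry is known to suffice at
levels that are not too small, see \citet{Ef69}, \citet{Ea70}, and
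\citet{Sz06}. Also in the location model, \citet{J11} related the tail of
Student's statistic under i.i.d.\ sampling to the probability that all
observations nearly coincide. We are not aware of counterparts to these results
for robust statistics in general regression designs.

This article characterizes size controllability jointly in terms of the design
and the error laws. We attach an integer $\nu\geq1$ to the testing problem and
prove the following for independent errors with arbitrary scales.

\begin{enumerate}
\item For any number of restrictions and any class of error laws (closed under
reflection, with no mass at zero), the size at a large critical value $C$ is,
up to constants, the probability that $\nu$ draws from the least favorable law
agree to relative precision $C^{-1/2}$. The constants do not depend on the
class. This gives a necessary and sufficient condition for size control at all
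levels (Theorem \ref{thm:general}).

\item Over all symmetric laws, or all laws with median zero, the test of a
single restriction can be given level $\alpha$ if and only if
$\alpha\geq2^{1-\nu}$. The same holds for several restrictions in almost every
design (Theorem \ref{thm:threshold}).

\item For symmetric errors and a single restriction, the smallest valid critical
value is governed by the values of the statistic at error vectors with about
$\log_2(1/\alpha)$ nonzero entries, uniformly over all sample sizes and designs
(Theorem \ref{thm:cv}).
\end{enumerate}

\section{Results on size controllability for general error laws}

\subsection{Framework}

Let $\mathbf{Y}=X\beta+\mathbf{U}$, where the $n\times k$ matrix $X$ is fixed
and has rank $k$ with $1\leq k<n$. The null hypothesis is $R\beta=r$, where $R$
is $q\times k$ of rank $q\geq1$. We write $\mu_0$ for an arbitrary vector
$X\beta$ with $R\beta=r$. Put
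\[
H=X(X'X)^{-1}X',\qquad M=I_n-H,\qquad A=R(X'X)^{-1}X'=(a_1,\ldots,a_n).
\]
The leverages are the diagonal entries $h_{ii}$ of $H$. The least squares
estimator satisfies $R\hat\beta(y)=Ay$, and the residual vector is
$\hat u(y)=My$. We denote the standard basis vectors by $e_i$, the number of
nonzero entries of $y$ by $\|y\|_0$, and the entrywise product by $y\circ z$.

An \emph{error model} is a nonempty set $\F$ of Borel probability measures on
$\R$ that put no mass at zero. We require $\F$ to be closed under the reflection
$x\mapsto-x$, so that the direction of any skewness is unknown. The errors are
\begin{equation}\label{errors}
\mathbf{u}_i=\sigma_iz_i,\qquad 0<\sigma_i<\infty,\qquad
z_1,\ldots,z_n\text{ independent, each with a law in }\F .
\end{equation}
The laws may differ across observations, and no moments are assumed. The
setting of \citet{PP24} is $\F=\{N(0,1)\}$ with $q=1$.

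\subsection{Test statistics, the Gaussian result, and a general characterization}

Given weights $d_i>0$, for instance those of HC0--HC4, let
$\hat\Omega(y)=\sum_{i=1}^nd_i\hat u_i^2(y)a_ia_i'$ and
$\mathsf{B}=\{y:\det\hat\Omega(y)=0\}$. Note that
$\spn(X)\subseteq\mathsf{B}$. The test statistic is
\[
T_{Het}(y)=(R\hat\beta(y)-r)'\hat\Omega(y)^{-1}(R\hat\beta(y)-r)
\quad\text{for }y\notin\mathsf{B},
\]
and $T_{Het}=0$ on $\mathsf{B}$. The next assumption, taken from \citet{PP21},
only excludes the case where $T_{Het}$ vanishes identically.

\begin{assumption}\label{ass}
The vectors $a_i$ with $h_{ii}<1$ span $\R^q$.
\end{assumption}

For $C\geq0$ and $0<\alpha<1$ define
\[
S_\F(C)=\sup\Pr\bigl(T_{Het}(\mu_0+\mathbf{U})>C\bigr),\qquad
C_\F(\alpha)=\inf\{C\geq0:S_\F(C)\leq\alpha\},
\]
where the supremum runs over all $\mathbf{U}$ as in (\ref{errors}) and
$\inf\emptyset=\infty$. Neither quantity depends on $\mu_0$. We call $T_{Het}$
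\emph{size controllable at level} $\alpha$ if $C_\F(\alpha)<\infty$. In that
case the infimum is attained, because each probability above is right
continuous in $C$.\footnote{\citet{PP24} reject when $T_{Het}\geq C$. The choice
does not affect whether a finite size-controlling critical value exists.} We
first recall the part of the earlier theorem that we extend.

\begin{theorem}[\citealp{PP24}, Theorem 2.2]\label{thm:PP}
Let Assumption \ref{ass} hold, $q=1$, and $\F=\{N(0,1)\}$. If
\begin{equation}\label{lev}
h_{ii}<1\quad\text{whenever }a_i\neq0,
\end{equation}
then $C^*\leq C_\F(\alpha)<\infty$ for all $0<\alpha<1$, where
$C^*=\max_iT_{Het}(\mu_0+e_i)$. If (\ref{lev}) fails, then $S_\F(C)=1$ for all
$C$.
\end{theorem}

Condition (\ref{lev}) concerns error vectors with one nonzero entry. For other
error laws it matters how many entries are needed to move the estimator in a
direction where the estimated variance is zero. This number is
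\begin{equation}\label{nu}
\nu=\min\bigl\{\|y\|_0:\ R\hat\beta(y)\notin\spn\{a_i:\hat u_i(y)\neq0\}\bigr\},
\end{equation}
with $\spn\emptyset=\{0\}$. It depends only on $X$ and $R$. Lemma
\ref{lem:basic} shows that $1\leq\nu\leq n-k+1$, and that (\ref{lev}) is
equivalent to $\nu\geq2$.

The error model will enter through the probability of a near tie. For i.i.d.\
$z_1,\ldots,z_m$ with law $F$ and $\delta>0$, put
\[
p_m(F,\delta)=\Pr\bigl(|z_j-z_1|\leq\delta|z_1|\text{ for }j=1,\ldots,m\bigr),
\qquad p_m(\delta)=\sup_{F\in\F}p_m(F,\delta).
\]
With $m=n$, this is essentially the quantity used by \citet[Theorem 3.1]{J11}
for the one-sample $t$-statistic.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass} hold, and let $q\geq1$ be arbitrary.
\begin{enumerate}
\item There is a constant $K\geq1$, depending only on $X$, $R$, and the weights,
such that for \emph{every} error model $\F$ and every $C\geq K$
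\begin{equation}\label{twosided}
p_\nu\bigl(K^{-1}C^{-1/2}\bigr)\ \leq\ S_\F(C)\ \leq\
K\,p_\nu\bigl(KC^{-1/2}\bigr).
\end{equation}

\item $T_{Het}$ is size controllable at every level if and only if (\ref{lev})
holds and
\begin{equation}\label{ties}
\lim_{\delta\downarrow0}p_2(\delta)=0 .
\end{equation}
If (\ref{lev}) fails, then $S_\F(C)=1$ for all $C$ and all $\F$.

\item Under (\ref{lev}) and (\ref{ties}), size control at every level is also
possible over the following larger family of errors: $\mathbf{U}$ is adapted to
some filtration $(\mathcal{G}_i)_{i=0}^n$, and the conditional law of
$\mathbf{u}_i$ given $\mathcal{G}_{i-1}$ is almost surely a rescaled member of
$\F$.
\end{enumerate}
\end{theorem}

\textbf{Remark 2.1:} (i) If $\F$ consists of one law $F$ and its reflection,
the limit in (\ref{ties}) is $\Pr(z_1=z_2)$. Thus (\ref{ties}) says that $F$ has
no atoms; a density is not needed. In particular, the equivalence in Theorem
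\ref{thm:PP} is a special case of Part 2. Part 3 adds scales that depend on past
errors, as in ARCH models.

(ii) Let $\F$ consist of all laws with a density that is unimodal with mode
zero. Monotonicity of the density on each half-line gives
$F([x-\delta|x|,x+\delta|x|])\leq2\delta$, and hence
$p_\nu(\delta)\leq(2\delta)^{\nu-1}$. The Gaussian law attains this order. For
$\nu\geq2$, therefore, $C_\F(\alpha)$ has exact order $\alpha^{-2/(\nu-1)}$ as
$\alpha\to0$, both for this class and for Gaussian errors.

(iii) A centered $\chi^2_1$ law gives mass of order $\delta^{1/2}$ to
$[-1,-1+\delta/2]$. If $\F$ contains it, $p_\nu(\delta)$ is at least of order
$\delta^{\nu/2}$, and $C_\F(\alpha)$ is at least of order $\alpha^{-4/\nu}$. For
$\nu\geq3$, no fixed multiple of the Gaussian critical value is then valid at
all levels.

\subsection{Symmetric errors and errors with median zero}

Let $\F_{med}$ be the set of all laws that give mass $1/2$ to each open
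half-line, and let $\F_{sym}$ be the set of its symmetric members. We call an
error model $\F\subseteq\F_{med}$ a \emph{sign model} if its weak closure
contains the uniform law on $\{-1,1\}$. Examples are $\F_{med}$, $\F_{sym}$, and
the family $\frac12N(-1,\omega^2)+\frac12N(1,\omega^2)$, $0<\omega\leq1$. Size
control at all levels is impossible in a sign model, and the question becomes
which levels can be reached.

\begin{theorem}\label{thm:threshold}
Let Assumption \ref{ass} hold, let $\F$ be a sign model, and let $0<\alpha<1$.
\begin{enumerate}
\item If $q=1$, or if $\mathsf{B}=\spn(X)$, then $T_{Het}$ is size controllable
at level $\alpha$ if and only if
\begin{equation}\label{threshold}
\alpha\geq2^{1-\nu}.
\end{equation}
\item For arbitrary $q$ and $X$, condition (\ref{threshold}) is necessary, and
$\alpha\geq\binom{\nu+q-2}{q-1}2^{1-\nu}$ is sufficient.
\item For arbitrary $q$ and $X$, there is a level below one at which $T_{Het}$
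is size controllable if and only if (\ref{lev}) holds.
\end{enumerate}
\end{theorem}

As an illustration, compare the means of two groups of sizes $n_1,n_2\geq2$. The
vectors $y$ in (\ref{nu}) are constant within groups, with two different values,
so $\nu=\min(n_1,n_2)$. Under Gaussian errors, two observations per group allow
size control at any level. Under symmetric or median zero errors, level $0.05$
can be reached exactly when each group has at least six observations.

For almost every $X$ one has $\mathsf{B}=\spn(X)$ and $\nu=n-k+1$, so the
threshold is $2^{k-n}$ whatever $q$ is (Example A.1). In the remaining designs
with $q>1$ the threshold can exceed $2^{1-\nu}$ (Example A.2). Theorem
\ref{thm:exact} in Appendix \ref{app:B} gives its exact value for symmetric
errors.

We turn to the magnitude of the critical value. Let
$\mathcal{W}=\{A'v:v\in\R^q\}$. For $w\in\mathcal{W}$ put
\[
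V_w(y)=\sum_{i=1}^nd_iw_i^2\hat u_i^2(y),\qquad
T_w(y)=\frac{(w'y)^2}{V_w(y)},\qquad
\bar T(y)=\sup_{w\in\mathcal{W}}T_w(y),
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. Outside $\mathsf{B}$ we have
$\bar T(y)=T_{Het}(\mu_0+y)$. For integers $s\geq1$ define
\[
C_s^*=\sup\{\bar T(y):\|y\|_0\leq s\}.
\]
This number is finite exactly when $s<\nu$ (Lemma \ref{lem:basic}). If $q=1$ and
(\ref{lev}) holds, $C_1^*$ is the lower bound $C^*$ of Theorem \ref{thm:PP}.

\begin{theorem}\label{thm:cv}
Let Assumption \ref{ass} hold, let $\F$ be a sign model, let $0<\alpha<1$, and
put $s=\lceil\log_2(1/\alpha)\rceil$.
\begin{enumerate}
\item We have $C_\F(\alpha)\geq C_s^*$. If $q=1$, we also have
$C_\F(\alpha)\leq(1+4sn^2)C_s^*$.
\item If $\F\subseteq\F_{sym}$, then for every integer $1\leq j<\nu$ and every
$L\geq27$
\[
S_\F\bigl(q(1+L)C_j^*\bigr)\leq\binom{n}{q-1}\Bigl(\frac{L^{9/L}}{2}\Bigr)^{j}.
\]
\item If $\F\subseteq\F_{sym}$ and $q=1$, then
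\[
C_s^*\ \leq\ C_\F(\alpha)\ \leq\ 130\,C_{2s}^* .
\]
If moreover $\alpha\neq2^{-s}$, then $C_\F(\alpha)\leq K_\alpha C_s^*$ for a
constant $K_\alpha$ that depends on $\alpha$ alone. One can take $K_{0.05}=620$.
\end{enumerate}
\end{theorem}

Thus, for symmetric errors and one restriction, error vectors with five nonzero
entries determine the smallest valid $5\%$ critical value up to an absolute
constant, for all $n$, $X$, $R$, and weights.

The proofs start by bounding $\bar T$ by finitely many statistics $T_w$. For
Theorem \ref{thm:general} we show that a large value of $T_w$ forces $\nu$ of
the errors, suitably shifted and rescaled, into a near tie. For the other two
theorems we condition on everything but the signs of the errors, as
\citet{Ef69} does in the symmetric location model. A bound on $T_w$ over vectors
with $s$ nonzero entries then implies that $T_w$ can be large only if the sign
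vector nearly satisfies $s$ linear constraints. Each constraint costs a factor
of about $1/2$ in probability.

\section{Conclusion}

The condition of \citet{PP24} is the first member, $\nu\geq2$, of a sequence of
conditions on the design. It is the right condition, for any number of
restrictions, whenever the error laws satisfy (\ref{ties}). If only symmetry or
a zero median is assumed and one restriction is tested, it must be replaced by
$\nu\geq1+\log_2(1/\alpha)$.

Two limitations remain. The constants in Theorem \ref{thm:cv} are not optimized,
and they are too large to give useful critical values in applications. Also, for
asymmetric errors with median zero, $q>1$, and $\mathsf{B}\neq\spn(X)$, we have
only bounds on the smallest attainable level.

\appendix

\section{Auxiliary results and examples}\label{app:A}

We repeatedly use the following fact about finite-dimensional spaces.
\begin{itemize}
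\item[(F)] If a linear form $\ell$ vanishes on the zero set of a nonnegative
definite quadratic form $Q$, then $\ell^2\leq KQ$ for some $K$. Hence two such
quadratic forms with the same zero set are bounded by multiples of each other.
\end{itemize}
The symbol $\eps$ always denotes a random vector that is uniform on
$\{-1,1\}^n$, and $\preceq$ is the usual order on symmetric matrices.

A nonzero $w\in\mathcal{W}$ is \emph{elementary} if no nonzero element of
$\mathcal{W}$ has a support strictly contained in that of $w$. Let $\mathcal{E}$
contain one representative of each elementary vector up to scalar multiples.

\begin{lemma}\label{lem:elem}
The set $\mathcal{E}$ has at most $\binom{n}{q-1}$ elements, and
$\bar T\leq q\max_{w\in\mathcal{E}}T_w$.
\end{lemma}

\textbf{Proof:} Let $w=A'v$ be elementary. The $a_i$ with $w_i=0$ lie in
$v^\perp$, and they span it. Otherwise a two-dimensional subspace of
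$\mathcal{W}$ would be supported within the support of $w$, and one more
coordinate could be cancelled. So $q-1$ of the $a_i$ determine $v$ up to scale,
which gives the count.

By Theorem 1 of \citet{R69}, every nonzero vector $w$ in a $q$-dimensional
subspace of $\R^n$ is a sum of at most $q$ elementary vectors $w^{(l)}$ such
that each nonzero $w_i^{(l)}$ has the sign of $w_i$. Then
$\sum_l(w_i^{(l)})^2\leq w_i^2$, and so $\sum_lV_{w^{(l)}}\leq V_w$. If
$t=\max_{\tilde w\in\mathcal{E}}T_{\tilde w}(y)$ is finite, it follows that
$|w'y|\leq\sum_l(tV_{w^{(l)}}(y))^{1/2}\leq(qtV_w(y))^{1/2}$. $\blacksquare$

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $T_{Het}(\mu_0+y)\leq\bar T(y)$, with equality for $y\notin\mathsf{B}$.
The set $\{\bar T>C\}$ is open for every $C\geq0$.
\item $1\leq\nu\leq n-k+1$, and $C_s^*<\infty$ if and only if $s<\nu$.
\item Condition (\ref{lev}) is equivalent to $\nu\geq2$.
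\item If (\ref{lev}) holds and $(1-h_{ii})|y_i|\leq b|\hat u_i(y)|$ for all $i$,
then $\bar T(y)\leq b^2\sum_{i:a_i\neq0}d_i^{-1}(1-h_{ii})^{-2}$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. For $w=A'v$ we have $w'y=v'(R\hat\beta(\mu_0+y)-r)$ and
$V_w(y)=v'\hat\Omega(y)v$, and also $\hat\Omega(\mu_0+y)=\hat\Omega(y)$.
Maximizing over $v$ gives the first claim. The set $\{\bar T>C\}$ is the union
of the open sets $\{y:(w'y)^2>CV_w(y)\}$.

2. Choose $k$ linearly independent rows of $X$ and consider the dual basis of
$\R^k$. One of its members $\beta$ has $R\beta\neq0$. Then $y=X\beta$ is
admissible in (\ref{nu}) and has at least $k-1$ zero entries. The vector $y=0$
is not admissible. Next, $y$ is admissible exactly when some $v$ is orthogonal
to all $a_i$ with $\hat u_i(y)\neq0$ but not to $Ay$. Thus
\begin{equation}\label{nu2}
\nu=\min\{\|y\|_0:\ V_w(y)=0\text{ and }w'y\neq0\text{ for some }
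w\in\mathcal{W}\}.
\end{equation}
Hence $C_s^*=\infty$ for $s\geq\nu$. For $s<\nu$, fact (F) bounds each $T_w$ on
each coordinate subspace of dimension $s$, and Lemma \ref{lem:elem} gives
$C_s^*<\infty$.

3. If $V_w(e_i)=0$ and $w_i\neq0$, then $a_i\neq0$ and
$1-h_{ii}=\hat u_i(e_i)=0$. Conversely, if $h_{ii}=1$ and $a_i\neq0$, then
$\hat u(e_i)=0$ and $e_i$ is admissible in (\ref{nu}).

4. Apply the Cauchy--Schwarz inequality to
$|w'y|\leq b\sum_{i:a_i\neq0}|w_i\hat u_i(y)|/(1-h_{ii})$. $\blacksquare$

\begin{lemma}\label{lem:closure}
Let Assumption \ref{ass} hold. Let $z$ have independent entries with laws in the
weak closure of $\F$. Then $S_\F(C)\geq\Pr(\bar T(y\circ z)>C)$ for all
$y\in\R^n$ and $C\geq0$.
\end{lemma}

\textbf{Proof:} By Assumption \ref{ass}, $\mathsf{B}$ is contained in the union
of the hyperplanes $\{\hat u_i=0\}$ with $h_{ii}<1$, so it is a Lebesgue null
set. Suppose first that the laws belong to $\F$. Then all $z_i$ are almost
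surely nonzero, and Fubini's theorem gives $\Pr(y\circ z\in\mathsf{B})=0$ for
almost every $y$. If $y$ has no zero entry, $y\circ z$ is of the form
(\ref{errors}), because $\F$ is closed under reflection. By Part 1 of Lemma
\ref{lem:basic}, the claim therefore holds for a dense set of $y$. Since
$\{\bar T>C\}$ is open, the Portmanteau theorem extends it to all $y$ and to
weak limits of the laws. $\blacksquare$

\begin{lemma}\label{lem:ties}
Let $v_1,\ldots,v_m$ be independent with laws $F_1,\ldots,F_m$. For all real
$b_1,\ldots,b_m$ and $\eta>0$,
\[
\Pr\Bigl(\max_{j,l}|(v_j-b_j)-(v_l-b_l)|\leq\eta\min_i|v_i|\Bigr)
\leq\sum_{j=1}^mp_m(F_j,2\eta).
\]
\end{lemma}

\textbf{Proof:} Put $f_j(v)=F_j([v-2\eta|v|,v+2\eta|v|])$, so that
$p_m(F_j,2\eta)=\E f_j(v_j)^{m-1}$. For $x\in\R$ and $t\geq0$ consider the Borel
set
\[
B_l(x,t)=\{v:|v-x|\leq\eta|v|,\ f_l(v)\leq t\}.
\]
Take a nonempty compact subset, and let $v$ be an element of it with largest
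modulus. The subset lies within distance $2\eta|v|$ of $v$, so its $F_l$-measure
is at most $f_l(v)\leq t$. By inner regularity, $F_l(B_l(x,t))\leq t$.

On the event in the lemma, let $j$ maximize $f_j(v_j)$. Then
$v_l\in B_l(v_j-b_j+b_l,f_j(v_j))$ for all $l\neq j$. For a fixed $j$, these
inclusions have conditional probability at most $f_j(v_j)^{m-1}$ given $v_j$.
Take expectations and sum over $j$. $\blacksquare$

\bigskip

Let $\mathcal{P}_s$ be the set of symmetric matrices $P$ with
$0\preceq P\preceq I_n$ and $\tr P=s$. Let $E_j$ be the $j$-th elementary
symmetric polynomial, with $E_0=1$. The sum of the principal minors of order $j$
of a symmetric matrix equals $E_j$ evaluated at its eigenvalues. \citet{BDSS22}
use this identity to study matrices whose small principal submatrices are
nonnegative definite, and the next proof starts from the same observation. The
counting bound for $E_s/E_{s-1}$ used in it appears in \citet{GS12}.

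\begin{lemma}\label{lem:spectral}
Let $G\succeq0$ have eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$, let
$t\in\R^n$, and let $s\geq1$ be an integer. Assume that $(t'c)^2\leq c'Gc$
whenever $\|c\|_0\leq s$.
\begin{enumerate}
\item If $\rank G<s$, then $(t'c)^2\leq c'Gc$ for all $c$.
\item If $\rank G\geq s$, put
$\theta=\min_{0\leq j<s}(s-j)^{-1}\sum_{l>j}\lambda_l>0$. There are a unit
vector $\rho$ and a matrix $P\in\mathcal{P}_s$ such that $\theta P\preceq G$ and
\[
(t'c)^2\leq c'Gc+\theta(\rho'c)^2\quad\text{for all }c\in\R^n .
\]
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. Let $J$ index a maximal linearly independent set of columns
of $G$. For each $i\notin J$, the kernel of $G$ contains a vector supported in
$J\cup\{i\}$ whose $i$-th entry is one. By assumption it is orthogonal to $t$.
Subtracting multiples of these vectors from $c$ changes neither side of the
inequality and leaves a vector supported in $J$.

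2. Let $\tau$ be the coordinate vector of $t$ in an orthonormal eigenbasis of
$G$, and let $\lambda_{-i}$ be $\lambda$ with its $i$-th entry deleted. All
principal minors of order $s$ of $G-tt'$ are nonnegative. Computing their sum in
the eigenbasis gives
\begin{equation}\label{minors}
\sum_i\tau_i^2E_{s-1}(\lambda_{-i})\leq E_s(\lambda).
\end{equation}
Every set of $s$ indices contains at least $s-j$ indices larger than $j$. Hence
$(s-j)E_s(\lambda_{-i})\leq E_{s-1}(\lambda_{-i})\sum_{l>j}\lambda_l$ for
$0\leq j<s$, and so
\[
0<E_s(\lambda)=\lambda_iE_{s-1}(\lambda_{-i})+E_s(\lambda_{-i})
\leq(\lambda_i+\theta)E_{s-1}(\lambda_{-i}).
\]
With (\ref{minors}) this gives $\sum_i\tau_i^2/(\lambda_i+\theta)\leq1$. In
other words, $x=(G+\theta I_n)^{-1}t$ satisfies $x'Gx+\theta\|x\|^2\leq1$. Write
$x=\|x\|\rho$ with $\|\rho\|=1$. Since $t'c=x'Gc+\theta\|x\|\rho'c$, the
asserted inequality follows from the Cauchy--Schwarz inequality.

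Finally, replace each eigenvalue of $G$ by $\min(\lambda_l/\theta,1)$. Let $j$
be the number of $\lambda_l$ that are at least $\theta$. The new matrix has
trace $j+\theta^{-1}\sum_{l>j}\lambda_l\geq s$. Scaling it down to trace $s$
gives $P$. $\blacksquare$

\bigskip

A subspace of codimension $s$ contains at most a fraction $2^{-s}$ of all sign
vectors \citep{O88}. We need two quantitative versions of this fact. The
averaging argument in Part 1 below is that of volume sampling, see \citet{AB13}.
In Part 2, the split into large and small diagonal entries and the use of the
Brascamp--Lieb inequality follow \citet{B89} and \citet{RV15}. The small ball
bounds in the latter paper contain an unspecified constant raised to the power
$s$, whereas we need the base $1/2$.

\begin{lemma}\label{lem:signs}
Let $s\geq1$ be an integer and $P\in\mathcal{P}_s$.
\begin{enumerate}
\item $\Pr\bigl((\eps+b)'P(\eps+b)<(sn)^{-1}\bigr)\leq2^{-s}$ for every
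$b\in\R^n$.
\item $\E\exp(-2\lambda\,\eps'P\eps)\leq\bigl((1+e^{-\lambda})/2\bigr)^s$ for
every $\lambda>0$.
\item $\Pr\bigl((\rho'\eps)^2>L\,\eps'P\eps\bigr)\leq(L^{9/L}/2)^s$ for every
unit vector $\rho$ and every $L\geq27$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. Let $\pi$ be the vector of eigenvalues of $P$. After deleting
any $s-1$ of them, the rest sum to at least one. Hence
$sE_s(\pi)\geq E_{s-1}(\pi)>0$. For the principal submatrices $P_J$ with $|J|=s$
we obtain
\[
\sum_J\tr\adj(P_J)=(n-s+1)E_{s-1}(\pi)\leq sn\sum_J\det P_J .
\]
All terms are nonnegative, so some nonsingular $P_J$ has $\tr P_J^{-1}\leq sn$.
Its smallest eigenvalue is at least $(sn)^{-1}$. Two distinct sign vectors that
agree outside $J$ are therefore at distance at least $2(sn)^{-1/2}$ in the
seminorm defined by $P$. Given the signs outside $J$, at most one of the $2^s$
remaining choices belongs to the event.

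2. Put $\kappa=(1+e^{-\lambda})/2$. The expectation is convex in $P$, and $P$ is
a convex combination of orthogonal projections of rank $s$. We may thus assume
that $P$ is such a projection. We use induction on $s$, the case $s=0$ being
trivial.

Suppose that $P_{ii}\geq1/2$ for some $i$, and let $f=Pe_i/\|Pe_i\|$. Then
$f_i^2=P_{ii}$, and $P_1=P-ff'$ is a projection of rank $s-1$ with $P_1e_i=0$.
Given the other signs, $\eps'P_1\eps$ is fixed, and at least one value of
$\eps_i$ makes $(f'\eps)^2\geq1/2$. So the conditional expectation of
$\exp(-2\lambda(f'\eps)^2)$ is at most $\kappa$, and the induction hypothesis
applies to $P_1$.

Now suppose that $c_i=P_{ii}<1/2$ for all $i$. Write $P=Z'Z$ with $ZZ'=I_s$.
Discard the zero columns of $Z$, and write the others as $c_i^{1/2}\omega_i$
with unit vectors $\omega_i$. Then $\sum_ic_i\omega_i\omega_i'=I_s$ and
$\sum_ic_i=s$. Under the first of these identities, the geometric Brascamp--Lieb
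inequality \citep{B89} states that
\[
\int_{\R^s}\prod_i\psi_i(\omega_i'x)^{c_i}\,dx
\leq\prod_i\Bigl(\int_\R\psi_i\Bigr)^{c_i}
\]
for nonnegative integrable $\psi_i$. Take for $\psi_i(x)$ the standard normal
density times $|\cos(2\sqrt{\lambda c_i}\,x)|^{1/c_i}$. With $g\sim N(0,I_s)$
this gives
\[
\E e^{-2\lambda\|Z\eps\|^2}
=\E\prod_i\cos\bigl(2\sqrt{\lambda c_i}\,\omega_i'g\bigr)
\leq\prod_i\Bigl(\E\bigl|\cos(2\sqrt{\lambda c_i}\,g_1)\bigr|^{1/c_i}\Bigr)^{c_i}.
\]
It remains to bound each expectation on the right by $\kappa$.

Choose the integer $m\geq1$ with $2m\leq1/c_i<2m+2$, and let $\zeta$ be a sum of
$2m$ independent random signs. The expectation in question is at most
\[
\E\cos^{2m}(2\sqrt{\lambda c_i}\,g_1)=\E e^{-2\lambda c_i\zeta^2}
\leq\E e^{-\lambda\zeta^2/(m+1)}.
\]
Convexity gives $e^{-\lambda x}\leq e^{-\lambda}+(1-e^{-\lambda})(1-x)_+$ for
$x\geq0$. So it suffices to show that $\Delta_m=\E(1-\zeta^2/(m+1))_+$ is at
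most $1/2$. The variable $\zeta$ takes only even values, each with probability
at most $\binom{2m}{m}4^{-m}\leq(3m+1)^{-1/2}$; the last inequality follows by
induction on $m$. For $m\leq3$ we have $\Delta_m=\Pr(\zeta=0)\leq1/2$. For
$m\geq4$, let $x$ be the number of integers $j$ with $4j^2\leq m+1$. Their
squares sum to $x(x^2-1)/12$, and therefore
\[
\Delta_m\leq\frac{x(3m+4-x^2)}{(3m+3)\sqrt{3m+1}}
\leq\frac{2}{3\sqrt3}\cdot\frac{3m+4}{3m+3}\sqrt{\frac{3m+4}{3m+1}},
\]
where we maximized over real $x>0$. The last expression decreases in $m$ and is
less than $0.46$ at $m=4$.

3. With $g\sim N(0,1)$ independent of $\eps$, we have
$\E e^{(\rho'\eps)^2/4}=\E e^{g\rho'\eps/\sqrt2}\leq\E e^{g^2/4}=\sqrt2$. Put
$x=8(\log L)/L$, which lies in $(0,1)$, and $\kappa=(1+1/L)/2$. By Markov's
inequality, H\"older's inequality, and Part 2 with $\lambda=\log L$, the
probability is at most
\[
\E\exp\Bigl(\frac{x}{4}(\rho'\eps)^2-2(\log L)\,\eps'P\eps\Bigr)
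\leq2^{x/2}\kappa^{s(1-x)}\leq\bigl(2^{3x/2}\kappa\bigr)^s .
\]
Finally, $2^{3x/2}\leq L^{8.4/L}$ and $1+1/L\leq e^{1/L}\leq L^{0.6/L}$.
$\blacksquare$

\bigskip

\textbf{Example A.1:} Assume that any $k$ rows of $X$ are linearly independent,
and that any $q$ of the $a_i$ are linearly independent. A nonzero residual
vector is orthogonal to $\spn(X)$, so it has more than $k\geq q$ nonzero
entries. Hence $\mathsf{B}=\spn(X)$. Every $y$ in (\ref{nu}) is then a nonzero
element of $\spn(X)$ and has at most $k-1$ zero entries, so $\nu=n-k+1$. For
given $R$, the assumptions hold for Lebesgue almost every $X$. Indeed, the
relevant determinants are rational functions of $X$ that do not vanish
identically. To see this for $q$ given vectors $a_i$, let the corresponding rows
of $X$ be those of $R$; the determinant is then $\det(R(X'X)^{-1}R')>0$.

\textbf{Example A.2:} Let $X$ consist of the indicators of $q\geq2$ groups of
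size $m\geq2$, and let $R=I_q$. A vector $y$ is admissible in (\ref{nu}) exactly
when it is constant and nonzero on some group, and then $\bar T(y)=\infty$. Thus
$\nu=m$. In a sign model, Lemma \ref{lem:closure} with $y=(1,\ldots,1)'$ and
$z=\eps$ gives $S_\F(C)\geq1-(1-2^{1-m})^q>2^{1-\nu}$ for all $C$. So Part 1 of
Theorem \ref{thm:threshold} does not extend to all designs with $q>1$.

\section{Proofs of the theorems}\label{app:B}

By Part 1 of Lemma \ref{lem:basic}, upper bounds on the size may be proved with
$\bar T(\mathbf{U})$ in place of $T_{Het}(\mu_0+\mathbf{U})$. The constants
$K_0,K_1,\ldots$ are positive and depend only on $X$, $R$, and the weights.

\bigskip

\textbf{Proof of Theorem \ref{thm:general}:} We begin with the lower bound in
Part 1. Take $y$ and $w$ attaining the minimum in (\ref{nu2}), and fix $i$ in
the support of $y$. Let $z_1,\ldots,z_n$ be i.i.d.\ with law $F\in\F$. With
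probability $p_\nu(F,\delta)$, we have $|z_j/z_i-1|\leq\delta$ for all $j$ in
the support of $y$. On this event, $y\circ z=z_i(y+x)$ with
$\|x\|\leq\delta\|y\|$. Then $V_w(y+x)=V_w(x)\leq K_0\delta^2$, and
$|w'(y+x)|\geq|w'y|/2$ if $\delta$ is small. Consequently $\bar T(y\circ z)>C$
when $\delta=K^{-1}C^{-1/2}$, $C\geq1$, and $K$ is large enough. Lemma
\ref{lem:closure} gives the lower bound.

For the upper bound, Lemma \ref{lem:elem} reduces the task to bounding
$\Pr(T_w(\mathbf{U})>C/q)$ for a fixed $w\in\mathcal{E}$. Put
$N=\diag(d_i^{1/2}w_i)M$, so that $V_w(y)=\|Ny\|^2$. Consider the vectors $y$
with $Ny=0$ and $w'y\neq0$; one such vector is $w$ itself. Let $\mathcal{J}$ be
the family of inclusion-minimal sets among their supports. By (\ref{nu2}), each
$J\in\mathcal{J}$ has at least $\nu$ elements.

For $u\in\R^n$ let $m(u)=\max_{J\in\mathcal{J}}\min_{j\in J}|u_j|$. Obtain
$\tilde u$ from $u$ by setting all entries of modulus at most $m(u)$ to zero.
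The support of $\tilde u$ contains no member of $\mathcal{J}$. Fact (F), applied
on each of the finitely many coordinate subspaces with this property, gives
$|w'\tilde u|\leq K_1\|N\tilde u\|$. Since $\|u-\tilde u\|\leq\sqrt n\,m(u)$, we
get
\[
|w'u|\leq K_2\bigl(\|Nu\|+m(u)\bigr)\quad\text{for all }u .
\]
If $C\geq4qK_2^2$, the inequality $T_w(u)>C/q$ therefore implies that
\begin{equation}\label{circuit}
\|Nu\|\leq2K_2\sqrt{q/C}\,\min_{j\in J}|u_j|
\end{equation}
for some $J\in\mathcal{J}$.

Fix $J\in\mathcal{J}$, and let $y$ have support $J$, $Ny=0$, and $w'y=1$. Every
$x$ with $Nx=0$ and support in $J$ is a multiple of $y$. Otherwise, subtracting
a suitable multiple of $x-(w'x)y\neq0$ from $y$ would contradict the minimality
of $J$. Let $N_J$ consist of the columns of $N$ with indices in $J$. Fact (F)
now gives
\[
|x_j/y_j-x_l/y_l|\leq K_3\|N_Jx\|\qquad\text{for }x\in\R^J\text{ and }j,l\in J .
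\]
Fix the values $u_{J^c}$ of the errors outside $J$, and let $g\in\R^J$ minimize
$\|N_Jg+N_{J^c}u_{J^c}\|$. By orthogonality, $\|N_J(u_J-g)\|\leq\|Nu\|$. Put
$v_j=u_j/y_j$ and $b_j=g_j/y_j$. Then (\ref{circuit}) implies
\[
\max_{j,l\in J}|(v_j-b_j)-(v_l-b_l)|\leq K_4C^{-1/2}\min_{j\in J}|v_j| .
\]
This remains true if $J$ is replaced by a subset with $\nu$ elements. Moreover,
$p_\nu(F,\delta)$ does not change when the underlying variable is multiplied by
a nonzero constant. By Lemma \ref{lem:ties}, the conditional probability of
(\ref{circuit}) is thus at most $\nu p_\nu(2K_4C^{-1/2})$. Integrate over
$u_{J^c}$, and sum over $J$ and $w$. Enlarging $K$ preserves both bounds in
(\ref{twosided}), so Part 1 is proved.

For Part 2, note that $p_1\equiv1$. If (\ref{lev}) fails, then $\nu=1$, so
$S_\F(C)=1$ for all large $C$ and hence for all $C$. If $\nu\geq2$, Jensen's
inequality gives $p_2^{\nu-1}\leq p_\nu\leq p_2$. By Part 1, $S_\F(C)\to0$ is
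then equivalent to (\ref{ties}).

For Part 3, let $0<\delta\leq1$ and $x\in\R$. If two numbers lie in
$\{v:|v-x|\leq\delta|v|\}$, their distance is at most $2\delta$ times the larger
modulus. Considering two independent draws shows that this set has probability
at most $\pi_\delta=(2p_2(2\delta))^{1/2}$ under every rescaled member of $\F$.
Put $\xi_{ij}=M_{ij}\mathbf{u}_j$ and $\zeta_{ij}=\sum_{l\leq j}\xi_{il}$.
Conditioning on $\mathcal{G}_{j-1}$ yields
$\Pr(|\zeta_{ij}|<\delta|\xi_{ij}|)\leq\pi_\delta$; the event is empty if
$M_{ij}=0$. So, with probability at least $1-n^2\pi_\delta$, we have
$|\xi_{ij}|\leq|\zeta_{ij}|/\delta$ for all $i$ and $j$. On this event
$|\zeta_{i,j-1}|\leq(2/\delta)|\zeta_{ij}|$, and iterating gives
\[
(1-h_{ii})|\mathbf{u}_i|=|\xi_{ii}|\leq(2/\delta)^n|\zeta_{in}|
=(2/\delta)^n|\hat u_i(\mathbf{U})| .
\]
Part 4 of Lemma \ref{lem:basic} now bounds $\bar T(\mathbf{U})$ by a constant
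that does not depend on the law of $\mathbf{U}$. By (\ref{ties}), we can choose
$\delta$ with $n^2\pi_\delta\leq\alpha$. $\blacksquare$

\bigskip

The remaining proofs use a representation of errors with laws in $\F_{med}$. Let
$\xi_i^+$ and $\xi_i^-$ have the conditional laws of $|\mathbf{u}_i|$ given
$\mathbf{u}_i>0$ and given $\mathbf{u}_i<0$. Take these pairs independent across
$i$ and independent of $\eps$. Let $D$ be diagonal with
$D_{ii}=(\xi_i^++\xi_i^-)/2$, and let $b_i=(\xi_i^+-\xi_i^-)/(\xi_i^++\xi_i^-)$.
Then
\begin{equation}\label{rep}
\mathbf{U}\text{ has the law of }Dc,\qquad\text{where }c=\eps+b
\text{ and }\|c\|^2\leq4n .
\end{equation}
For symmetric laws we take $\xi_i^+=\xi_i^-$, so that $b=0$. All upper bounds
below are proved conditionally on $(D,b)$.

In the other direction, let $\F$ be a sign model and $0\leq C<C_j^*$. Then
$\bar T(y)>C$ for some $y\neq0$ with $\|y\|_0\leq j$, and $y\circ\eps=\pm y$
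with probability at least $2^{1-j}$. Lemma \ref{lem:closure} gives
\begin{equation}\label{lower}
S_\F(C)\geq2^{1-j}\qquad\text{for }0\leq C<C_j^* .
\end{equation}

\textbf{Proof of Theorem \ref{thm:threshold}:} Necessity in Parts 1 and 2 is
(\ref{lower}) with $j=\nu$. For sufficiency we may assume $s=\nu-1\geq1$,
because $\alpha<1$.

For $w\in\mathcal{E}$, let $I_w=\{1,\ldots,n\}$ if $\mathsf{B}=\spn(X)$, and let
$I_w$ be the support of $w$ otherwise. In both cases
$Q_w(y)=\sum_{i\in I_w}\hat u_i^2(y)$ has the same zero set as $V_w$. By (F) and
since $C_s^*<\infty$, there is a $K_5$ such that, for all $w\in\mathcal{E}$,
\[
Q_w\leq K_5V_w,\qquad(w'y)^2\leq K_5Q_w(y)\quad\text{if }\|y\|_0\leq s .
\]
Put $L=4^{s+1}sn^3$ and $g_i=DMe_i$, so that $\hat u_i(Dc)=g_i'c$. We study the
event
\begin{equation}\label{bad}
T_w(Dc)>K_5^2(1+L).
\end{equation}
Apply Lemma \ref{lem:spectral} with $G=\sum_{i\in I_w}g_ig_i'$ and
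$t=K_5^{-1/2}Dw$. The event (\ref{bad}) implies $(t'c)^2>(1+L)c'Gc$. It is
therefore empty if $\rank G<s$, and we disregard such $w$. For the other $w$, it
implies $c'Gc<4n\theta/L$.

Select $i_1,\ldots,i_s\in I_w$ successively, each time maximizing the distance
of $g_i$ from the span of the vectors already selected. Ties go to the smallest
index. Denote the distances by $\ell_1\geq\cdots\geq\ell_s>0$, and let
$f_1,\ldots,f_s$ be the Gram--Schmidt orthonormalization of
$g_{i_1},\ldots,g_{i_s}$. Put $P_w=\sum_lf_lf_l'\in\mathcal{P}_s$. The
variational characterization of eigenvalue sums and the choice of $i_s$ give
\[
\theta\leq\sum_{l\geq s}\lambda_l\leq\tr G-\sum_{l<s}f_l'Gf_l\leq n\ell_s^2 .
\]
So (\ref{bad}) implies $|g_i'c|<\eta\ell_s$ for all $i\in I_w$, where
$\eta=2n/\sqrt L$. The selection rule also ensures $|f_j'g_{i_l}|\leq\ell_j$ for
$j<l$. Expanding $g_{i_l}$ in $f_1,\ldots,f_l$, we find
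\[
\ell_l|f_l'c|<\eta\ell_s+\sum_{j<l}\ell_j|f_j'c| .
\]
By induction $\ell_l|f_l'c|<2^{l-1}\eta\ell_s$, and so $|f_l'c|<2^{l-1}\eta$.
Hence (\ref{bad}) implies $c'P_wc<4^s\eta^2=(sn)^{-1}$. By Lemma \ref{lem:elem}
and Part 1 of Lemma \ref{lem:signs},
\[
\Pr\bigl(\bar T(Dc)>qK_5^2(1+L)\bigr)\leq2^{-s}\times
(\text{number of distinct matrices }P_w).
\]
If $q=1$ or $\mathsf{B}=\spn(X)$, there is at most one such matrix. This proves
Part 1.

For Part 2 it remains to count the $P_w$ when $I_w$ is the support of $w=A'v$.
We encode the selection by a binary word. Start with the subspace
$\mathcal{A}=\{0\}$ of $\R^q$ and with no index selected. Among all $i$ with
$a_i\notin\mathcal{A}$, examine the one for which $g_i$ is farthest from the
span of the selected vectors, with ties going to the smallest index. If
$w_i\neq0$, write $1$ and select $i$. If $w_i=0$, write $0$ and replace
$\mathcal{A}$ by $\mathcal{A}+\spn(a_i)$. Repeat until $s$ indices are selected.

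Throughout, $\mathcal{A}\subseteq v^\perp$. So at most $q-1$ zeros are written,
and the candidates always include $I_w$. The latter shows that the selected
indices are $i_1,\ldots,i_s$. The word alone determines the whole run, and hence
$P_w$. Each word ends in its $s$-th one, so padding with zeros to length $s+q-1$
is injective. There are thus at most $\binom{s+q-1}{q-1}$ words, which proves
Part 2.

In Part 3, necessity follows from Theorem \ref{thm:general}. For sufficiency we
use the extremal choice of signs from \citet{Bang51}. Let $x\in\{-1,1\}^n$
maximize $\|MD(x+b)\|^2$, and put $y=D(x+b)$. Reversing $x_i$ cannot increase
this quantity, so
\[
-4x_iD_{ii}\hat u_i(y)+4D_{ii}^2(1-h_{ii})\leq0 .
\]
As $|y_i|\leq2D_{ii}$, it follows that $(1-h_{ii})|y_i|\leq2|\hat u_i(y)|$ for
all $i$. Part 4 of Lemma \ref{lem:basic} bounds $\bar T(y)$ by a constant $C$
that is free of $(D,b)$. Since $\Pr(\eps=x)=2^{-n}$, we get
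$S_\F(C)\leq1-2^{-n}$. $\blacksquare$

\bigskip

\textbf{Proof of Theorem \ref{thm:cv}:} We have $2^{-s}\leq\alpha<2^{1-s}$, so
(\ref{lower}) gives $C_\F(\alpha)\geq C_s^*$. Upper bounds involving an infinite
$C_j^*$ need no proof. Let therefore $1\leq j<\nu$ and $w\in\mathcal{E}$. Apply
Lemma \ref{lem:spectral} with $j$ in place of $s$, with $t=Dw$, and with $G$
defined by $c'Gc=C_j^*V_w(Dc)$. It shows that, for $L>0$, the event
$T_w(Dc)>(1+L)C_j^*$ is either empty or contained in
\begin{equation}\label{cone}
\{(\rho'c)^2>L\,c'Pc\},
\end{equation}
where the unit vector $\rho$ and the matrix $P\in\mathcal{P}_j$ do not depend on
$\eps$.

For Part 1 take $j=s$ and $L=4sn^2$. By (\ref{rep}), the event (\ref{cone})
implies $c'Pc<(sn)^{-1}$. Its probability is thus at most $2^{-s}\leq\alpha$ by
Part 1 of Lemma \ref{lem:signs}. Since $\bar T=T_w$ for $q=1$, the claim
follows.

In Part 2 we have $c=\eps$. Part 3 of Lemma \ref{lem:signs} bounds the
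probability of (\ref{cone}) by $(L^{9/L}/2)^j$. Now use Lemma \ref{lem:elem} and
sum over $w\in\mathcal{E}$.

For Part 3, apply Part 2 with $j=2s$ and $L=129$, noting that
$129^{9/129}<\sqrt2$. If $\alpha>2^{-s}$, we may instead take $j=s$ and any
$L\geq27$ with $L^{9s/L}\leq2^s\alpha$. For $\alpha=0.05$ we have $s=5$, and
$L=619$ will do because $619^{45/619}<1.6$. $\blacksquare$

\bigskip

We close with the exact threshold for symmetric errors and arbitrary $q$ and
$X$. Given $\Gamma=(\gamma_1,\ldots,\gamma_n)\in\R^{n\times n}$, call
$x\in\{-1,1\}^n$ \emph{degenerate for} $\Gamma$ if there are $w\in\mathcal{E}$
and $l\leq n$ with
\[
V_w(\gamma_1\circ x)=\cdots=V_w(\gamma_l\circ x)=0\quad\text{and}\quad
w'(\gamma_l\circ x)\neq0 .
\]
Put $\alpha_0=\max_\Gamma\Pr(\eps\text{ is degenerate for }\Gamma)$. This is an
integer multiple of $2^{-n}$ that depends only on $X$ and $R$.

\begin{theorem}\label{thm:exact}
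Let Assumption \ref{ass} hold, let $\F\subseteq\F_{sym}$ be a sign model, and
let $0<\alpha<1$. Then $T_{Het}$ is size controllable at level $\alpha$ if and
only if $\alpha\geq\alpha_0$.
\end{theorem}

\textbf{Proof:} Consider a sequence of the form
\begin{equation}\label{flag}
y_m=\sum_{l=1}^nt_{lm}\gamma_l,\qquad t_{lm}>0,\qquad
t_{l+1,m}/t_{lm}\to0\quad(m\to\infty).
\end{equation}
Fix a sign vector $x$ and $w\in\mathcal{E}$. Let $l$ be the first index for
which $w'(\gamma_l\circ x)$ and $V_w(\gamma_l\circ x)$ are not both zero.
Dividing numerator and denominator by $t_{lm}^2$ shows that
$T_w(y_m\circ x)\to T_w(\gamma_l\circ x)$ in $[0,\infty]$. If there is no such
index, then $T_w(y_m\circ x)=0$. By Lemma \ref{lem:elem},
$\bar T(y_m\circ x)\to\infty$ if and only if $x$ is degenerate for $\Gamma$.
Lemma \ref{lem:closure} now gives $S_\F(C)\geq\alpha_0$ for all $C$.

Suppose that $S_\F(m)>\alpha_0$ for all $m\in\mathbb{N}$. By (\ref{rep}) with
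$b=0$, there are $y_m\neq0$ with $\Pr(\bar T(y_m\circ\eps)>m)>\alpha_0$. Pass to
a subsequence along which the set of sign vectors in this event is constant. A
further subsequence has the form (\ref{flag}). Indeed, arrange that
$y_m/\|y_m\|$ converges to some $\gamma_1$, and put $t_{1m}=\gamma_1'y_m$. The
remainder $y_m-t_{1m}\gamma_1$ is $o(t_{1m})$ and orthogonal to $\gamma_1$.
Repeat this step with the remainder until it vanishes along a subsequence, which
takes at most $n$ steps, and set any unused $\gamma_l$ to zero. By the first
paragraph, every sign vector in the constant set is degenerate for this
$\Gamma$. That contradicts the definition of $\alpha_0$. $\blacksquare$

\begin{thebibliography}{99}

\bibitem[Avron and Boutsidis(2013)]{AB13}
Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and
applications. \emph{SIAM Journal on Matrix Analysis and Applications} 34,
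1464--1499.

\bibitem[Bahadur and Savage(1956)]{BS56}
Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical
procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}
27, 1115--1122.

\bibitem[Ball(1989)]{B89}
Ball, K. (1989). Volumes of sections of cubes and related problems. In
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics
1376, 251--260. Springer.

\bibitem[Bang(1951)]{Bang51}
Bang, T. (1951). A solution of the ``plank problem''. \emph{Proceedings of the
American Mathematical Society} 2, 990--993.

\bibitem[Blekherman et~al.(2022)]{BDSS22}
Blekherman, G., Dey, S.~S., Shu, K. and Sun, S. (2022). Hyperbolic relaxation of
$k$-locally positive semidefinite matrices. \emph{SIAM Journal on Optimization}
32, 470--490.

\bibitem[Eaton(1970)]{Ea70}
Eaton, M.~L. (1970). A note on symmetric Bernoulli random variables.
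\emph{Annals of Mathematical Statistics} 41, 1223--1226.

\bibitem[Efron(1969)]{Ef69}
Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{Journal of
the American Statistical Association} 64, 1278--1302.

\bibitem[Eicker(1967)]{E67}
Eicker, F. (1967). Limit theorems for regressions with unequal and dependent
errors. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical
Statistics and Probability}, Vol.~1, 59--82.

\bibitem[Guruswami and Sinop(2012)]{GS12}
Guruswami, V. and Sinop, A.~K. (2012). Optimal column-based low-rank matrix
reconstruction. In \emph{Proceedings of the 23rd ACM--SIAM Symposium on Discrete
Algorithms}, 1207--1214.

\bibitem[Hansen(2025)]{H25}
Hansen, B.~E. (2025). Jackknife standard errors for clustered regression.
\emph{Review of Economic Studies}, forthcoming.

\bibitem[Jonsson(2011)]{J11}
Jonsson, F. (2011). On the heavy-tailedness of Student's $t$-statistic.
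\emph{Bernoulli} 17, 276--289.

\bibitem[Odlyzko(1988)]{O88}
Odlyzko, A.~M. (1988). On subspaces spanned by random selections of $\pm1$
vectors. \emph{Journal of Combinatorial Theory, Series A} 47, 124--133.

\bibitem[P\"otscher and Preinerstorfer(2021)]{PP21}
P\"otscher, B.~M. and Preinerstorfer, D. (2021). Valid heteroskedasticity robust
testing. MPRA Paper 107420. Published in \emph{Econometric Theory} 41 (2025).

\bibitem[P\"otscher and Preinerstorfer(2024)]{PP24}
P\"otscher, B.~M. and Preinerstorfer, D. (2024). A necessary and sufficient
condition for size controllability of heteroskedasticity robust test statistics.
arXiv preprint, December 2024; version of June 2026.

\bibitem[Rockafellar(1969)]{R69}
Rockafellar, R.~T. (1969). The elementary vectors of a subspace of $R^N$. In
\emph{Combinatorial Mathematics and Its Applications}, 104--127. University of
North Carolina Press.

\bibitem[Rudelson and Vershynin(2015)]{RV15}
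Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear
images of high-dimensional distributions. \emph{International Mathematics
Research Notices} 2015, 9594--9617.

\bibitem[Sz\'ekely(2006)]{Sz06}
Sz\'ekely, G.~J. (2006). Student's $t$-test for scale mixture errors.
arXiv:math/0610838.

\bibitem[White(1980)]{W80}
White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator
and a direct test for heteroskedasticity. \emph{Econometrica} 48, 817--838.

\end{thebibliography}

\end{document}
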